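# Limits of Competitive Ratio Analysis by Adjustable Regret: Deterministic Policies in Finite-State Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjustable regret measures a policy against β times the ex post optimum. It has been proposed as a way to make competitive ratio analysis about as easy as minimax regret analysis, which is the case β = 1. This paper determines how far that is possible for deterministic policies in finite-state multistage problems with integer rewards, whose scenarios may end at any stage. At β = 0 and β = 1, the best guarantee over T stages is either bounded or linear in T, and its limit is computable in exponential time. Both statements fail at every other positive rational β. There, deciding whether the limit is at most zero is Ackermann-complete, and deciding whether it is finite is impossible. Moreover, let g be nondecreasing, unbounded and computable in linear space, with g(T²) = O(g(T)). The guarantee can grow as Θ(g(T)) if and only if the inverse of g has a primitive recursive bound. For each rational β in (0,1), deciding whether the competitive ratio is at least β is Ackermann-complete, and whether it equals β is undecidable.

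**Keywords:** robust optimization; adjustable regret; competitive ratio analysis; weighted automata; Ackermann-completeness; undecidability

## 1 Introduction

Robust decisions are commonly judged by their worst reward, their worst regret, or their competitive ratio. The adjustable regret criterion (ARC) of [Lan21] places all three on one scale. Its value $D(\beta)$ is the smallest worst-case shortfall of a policy from $\beta$ times the ex post optimal reward. The maximin criterion sits at $\beta=0$, the minimax regret criterion at $\beta=1$, and the competitive ratio at the root of $D$. For one-way trading, [Lan21] obtains the whole function with little more effort than $D(1)$ requires. It suggests that ARC can likewise bring competitive ratio analysis down to the difficulty of minimax regret analysis.

To test this suggestion one needs a broad class of problems on which minimax regret analysis is known to be feasible. Finite-state problems form such a class. The state may be an inventory level or the content of a cache, and one-way trading with finitely many lots and prices is an example. Three lines of earlier work bear on this class: (i) regret in weighted automata, (ii) regret for average rewards, and (iii) energy games with partial observation.

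In line (i), [AKL10] models online problems by weighted automata and studies the competitive ratio of policies whose memory is fixed in advance. For additive regret, [FJL+17] shows that a given bound, and the existence of some bound, can both be decided in exponential time.

In line (ii), [HPR17] proves undecidability for regret measured by limit averages over infinite scenarios, and notes that the hardness carries over to ratios of such averages. Averages over finite scenarios are treated in [FLW20]. Neither is the criterion of [Lan21], which compares total rewards.

In line (iii), a player must keep a hidden resource nonnegative. By [DDG+10], this is decidable for a given initial credit and undecidable for an unknown one. By [Pér17], the first problem is Ackermann-complete. Polynomial growth rates in a related model are determined in [CDZ14]. These hardness results do not apply to ARC directly. In an energy game the hidden process reacts to the player's moves. In ARC the benchmark depends on the scenario alone, and it enjoys every option that the decision maker has. At $\beta=1$ this restriction is strong enough to remove the hardness altogether.

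This paper shows that it has no such effect at any other positive rational $\beta$. Three results are obtained.

1. The minimax regret over $T$ stages is bounded or linear in $T$ (Theorem 3.2). When it is bounded, the suggestion of [Lan21] is correct: ARC and the competitive ratio are computable in exponential time (Corollary 3.3).
2. For positive rational $\beta\ne1$ the gap disappears. A family with a closed-form solution has guarantees of order $\log T$, $\log^*T$, and so on (Theorem 4.2). Among slowly growing functions that meet mild regularity conditions, the possible growth rates are characterized exactly (Theorem 4.4).
3. For the same $\beta$, the ARC threshold problem is Ackermann-complete and boundedness is undecidable. The competitive ratio cannot be determined exactly by any algorithm, even on a class where minimax regret takes polynomial time (Theorem 4.5).

Several tools are borrowed. The proof of Theorem 3.2 follows the approach of [FJL+17], to which its algorithmic part is due; the linear lower bound is added here. Proposition 3.4 and the simulation of counter machines adapt [DDG+10, Pér17]. The lexicographic counter is a standard source of Ackermannian growth [FFSS11, Pér17]. Letting nature repeat a player's move is also a familiar device in reductions. The new steps are the exact embedding of Lemma 4.1, which works at every positive rational $\beta\neq1$, and the construction behind Theorem 4.4.

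All results concern deterministic policies, and the hardness results concern exact answers. The suggestion tested here is informal in [Lan21], and no theorem of that paper is contradicted.

Section 2 sets up the model. Section 3 proves the positive results, Section 4 gives the constructions that match them, and Section 5 concludes.

## 2 Formulation

A *problem* consists of a finite set $S$ of states, a nonempty set $I\subseteq S$ of initial states, a finite set $\Sigma$ of signals, and a finite set of transitions $(s,a,w,s')\in S\times\Sigma\times\mathbb Z\times S$. Every state has at least one transition on every signal. Let $n=|S|$, and let $W\ge1$ bound the absolute values of the rewards $w$.

The decision maker first chooses a state in $I$. In each stage a signal is revealed. The decision maker then takes a transition on that signal from the current state and collects its reward. A policy $\pi$ makes these choices deterministically from the whole history.

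A scenario is a nonempty finite word $\omega$ over $\Sigma$. A *run* on $\omega$ is a sequence of consecutive transitions carrying its signals, and it starts in $I$ unless stated otherwise. Let $r^*(\omega)$ be the largest total reward of a run on $\omega$, and $r^\pi(\omega)$ the reward of the run chosen by $\pi$. Both are zero on the empty word. Define

$$D_T(\beta)=\min_\pi\max_{1\le|\omega|\le T}\big(\beta r^*(\omega)-r^\pi(\omega)\big),\qquad D(\beta)=\inf_\pi\sup_{|\omega|\ge1}\big(\beta r^*(\omega)-r^\pi(\omega)\big).$$

Thus $D_T$ is the $T$-stage guarantee of [Lan21], once short scenarios are padded with stages that pay nothing. It is nondecreasing in $T$. Costs are represented by negative rewards.

A *ratio problem* has nonnegative rewards and $r^*(\omega)>0$ for every scenario. Its competitive ratio is

$$\beta_0=\sup_\pi\inf_\omega r^\pi(\omega)/r^*(\omega).$$

**Lemma 2.1** (Limit). *For $\beta\ge0$, $D(\beta)=\sup_TD_T(\beta)$, and some policy attains this value. In a ratio problem with $\beta>0$, $\beta_0\ge\beta$ if and only if $D(\beta)\le0$.*

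*Proof.* Clearly $D(\beta)\ge\delta:=\sup_TD_T(\beta)$. If $\delta$ is finite, the finite-horizon policies with guarantee at most $\delta$ form an infinite, finitely branching tree under restriction. König's lemma gives one policy that works for all horizons.

A policy attaining $D(\beta)\le0$ has ratio at least $\beta$. Conversely, if $\beta_0\ge\beta$, then $D_T(\beta')\le0$ for all $T$ and all $0\le\beta'<\beta$. Each $D_T$ is continuous, so $D_T(\beta)\le0$. □

The fast-growing functions are

$$F_0(x)=x+1,\qquad F_k(x)=F_{k-1}^{\,x+1}(x),$$

where the exponent denotes iteration. Each is primitive recursive, and each primitive recursive function is eventually smaller than some $F_k$. Put $\mathrm{Ack}(x)=F_x(x)$. The class ACK consists of the decision problems solvable in time $\mathrm{Ack}(h(\text{input size}))$ for some primitive recursive $h$. Hardness is under primitive recursive reductions, and an ACK-hard problem has no primitive recursive algorithm [Sch16].

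## 3 Properties

### 3.1 Minimax Regret

Consider a finite game of perfect information with $N$ positions. In each round nature moves and the decision maker replies. The two moves determine the next position and an integer loss of absolute value at most $\Lambda$. The following facts are standard.

**Lemma 3.1** (Finite Games). *At every position one of the following holds.*

*(a) The decision maker can keep the accumulated loss at most $N\Lambda$ forever.*

*(b) Nature has a strategy under which the loss after $t$ rounds is at least $t/N-N\Lambda-1$, for every $t$.*

*The least nonnegative bound that the decision maker can maintain is computable in time polynomial in $\Lambda$ and the size of the game. When finite, it is attained by a positional strategy.*

*Proof.* By positional determinacy of mean-payoff games [EM79], either the decision maker has a positional strategy under which all reachable cycles have loss at most $0$, or nature has one under which they all have loss at least $1$. A play splits into simple cycles, each of at most $N$ rounds, and a path of fewer than $N$ rounds. This gives (a) or (b). The last assertions are the solution of the minimum initial credit problem [BCD+11]. □

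**Theorem 3.2** (Gap). *Let $\beta\in\{0,1\}$. In every problem, either $D(\beta)<\infty$ or $D_T(\beta)=\Theta(T)$. The value $D(\beta)$ is computable in time $(2^nW)^{O(n)}$ times a polynomial in the size of the problem.*

*Proof.* The bound $D_T(\beta)=O(T)$ is trivial. For $\beta=0$, apply Lemma 3.1 to the game on $S$ whose loss is minus the reward. The first round is enumerated separately because scenarios are nonempty. Now let $\beta=1$. Constants in $O(\cdot)$ depend only on the problem.

*Step 1: comparing two states.* At a position $(s,q)\in S^2$, nature chooses a signal and a transition from $q$. The decision maker replies with a transition from $s$ on the same signal. The loss is the first reward minus the second. Write $s\succeq q$ if (a) holds at $(s,q)$.

If $s\succeq q$, every run from $q$ is matched by a run from $s$ on the same word that earns at most $B_1=2Wn^2$ less. If $s\not\succeq q$, then against any policy starting in $s$, nature can produce a word of any length $t$ and a run from $q$ that earns at least $t/n^2-O(1)$ more than the policy.

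Let $U(\omega)$ be the set of end states of runs on $\omega$. Call $s\in U$ *dominant* in $U$ if $s\succeq q$ for all $q\in U$. Put $\eta=1/(4Wn^2+2)$. Suppose that after a word $\omega$ of length $t\le\eta T$, a policy is in a state $s$ that is not dominant in $U(\omega)$. Some run on $\omega$ ends in a state $q$ with $s\not\succeq q$, and it trails the policy by at most $2Wt$. Nature can therefore force, by stage $T$, a regret of at least

$$\frac{T-t}{n^2}-2Wt-O(1)\ \ge\ \frac{T}{2n^2}-O(1).\tag{1}$$

*Step 2: staying dominant.* Extend the game to positions $(s,q,U)$, where $U$ is updated to the set of its successors under the signal. Positions at which $s$ is not dominant in $U$ are made absorbing, with loss $1$ per round. There are at most $N_2=n^22^n$ positions.

Suppose that for some $q\in I$, (b) holds at $(s,q,I)$ for all $s\in I$. Let nature use its strategy against a given policy for $\lfloor\eta T\rfloor$ rounds. If an absorbing position is met, (1) applies. Otherwise the regret is at least $\eta T/N_2-O(1)$. Hence $D_T(1)=\Omega(T)$.

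Assume from now on that for each $q\in I$, (a) holds at $(s,q,I)$ for some $s\in I$. Feed an optimal run on a word $\omega$ to the corresponding strategy. The result is a run on $\omega$ that ends in a dominant state and earns at least $r^*(\omega)-B_2$, where $B_2=2WN_2$.

Put $B=B_1+B_2$. Every optimal run on a word $\omega v$ earns at least $r^*(\omega)-B$ on the prefix $\omega$. Otherwise, replace the prefix by the run just found, and match the remainder using dominance. This would strictly increase the reward.

*Step 3: a finite game for the regret.* Call a run *close* if each of its prefixes earns within $B$ of the optimum for that prefix. By Step 2, optimal runs are close. Let $y_q(\omega)$ be the best reward of a close run on $\omega$ ending in $q$, minus $r^*(\omega)$. It lies in $\{-B,\dots,0\}\cup\{-\infty\}$, and

$$r^*(\omega a)-r^*(\omega)=\max_{(q,a,w,q')}\big(y_q(\omega)+w\big).\tag{2}$$

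So $y(\omega)$ and $a$ determine this increment, which lies in $[-W,W]$. They also determine $y(\omega a)$: extend the runs, subtract the increment, and discard entries below $-B$.

The regret is thus the accumulated loss in a game on the $N_3=n(B+2)^n$ positions $(s,y)$. Nature chooses only the signal, and the loss is (2) minus the decision maker's reward. Lemma 3.1 gives both the dichotomy and the value. All three games can be solved within the stated time. □

**Corollary 3.3** (Bounded Regret). *Suppose $D(1)<\infty$. For every rational $\beta\ge0$, $D_T(\beta)$ is bounded or $\Theta(T)$, and $D(\beta)$ is computable in exponential time. In a ratio problem, $\beta_0$ is then rational and computable in exponential time.*

*Proof.* Step 3 applies. For $\beta=p/q$, use the same game with a loss of $p$ times (2) minus $q$ times the reward. This proves the first assertion.

By Lemmas 2.1 and 3.1, each positive rational $\beta\le\beta_0$ is guaranteed as a ratio by one of the finitely many positional policies of this game. Hence one of them attains $\beta_0$. Split its plays into simple paths and simple cycles. A cycle on which $r^*$ does not grow earns nothing, since $r^\pi\le r^*$. The ratio of the policy is therefore the ratio of one simple path or one simple cycle. So $\beta_0$ is a fraction with denominator at most $N_3W$, and bisection finds it. □

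### 3.2 Other Values of β

Let $\ell(d,N)$ be the greatest length of a sequence $v_1,v_2,\dots$ in $\mathbb N^d$ with $\|v_t\|_\infty\le Nt$ and with no $t<t'$ such that $v_t\le v_{t'}$ coordinatewise. For fixed $d$, it is bounded by a primitive recursive function of $N$. In general it is at most $\mathrm{Ack}(h(d,N))$ for a primitive recursive $h$ [FFSS11, Sch16].

**Proposition 3.4** (Horizon Bound). *Given a problem and rationals $\beta>0$ and $\delta$, deciding $D(\beta)\le\delta$ is in ACK. For a fixed problem and a fixed rational $\beta>0$ with $D(\beta)=\infty$, the least $T$ with $D_T(\beta)>c$ is bounded by a primitive recursive function of $c\in\mathbb N$.*

*Proof.* Write $\beta=p/q$. For $j\in U(\omega)$, let $r_j^*(\omega)$ be the best reward of a run ending in $j$, and put

$$z_j=\lfloor q\delta\rfloor+q\,r^\pi(\omega)-p\,r_j^*(\omega).$$

The guarantee $\delta$ holds at $\omega$ exactly when all $z_j\ge0$. For a given signal and transition, the update of $z$ is monotone.

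Set $z_j=0$ outside $U(\omega)$. Append two coordinates $\iota$ and $n2^n-\iota$, where $\iota\le n2^n$ numbers the pair formed by the current state and $U(\omega)$. Comparable vectors then have the same pair. After $t\ge1$ stages all entries are at most $Nt$, where $N=n2^n+|\lfloor q\delta\rfloor|+(p+q)W$.

Let $T>\ell(n+2,N)$, and suppose that $\pi$ guarantees $\delta$ for $T$ stages. Define a policy that starts as $\pi$ does and keeps a virtual word $v$, initially empty. On signal $a$ it acts as $\pi$ does at the end of $va$, and replaces $v$ by $va$. If a shorter nonempty prefix of $v$ has a vector at most that of $v$, it cuts $v$ back to that prefix.

After each stage $|v|\le\ell(n+2,N)$, so $\pi$ is consulted only within its horizon. By monotonicity the true vector is always at least the virtual one, and so is nonnegative. Hence $D(\beta)\le\delta$ if and only if $D_T(\beta)\le\delta$. Backward induction tests the latter in time exponential in $T$, and both assertions follow. □

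## 4 Register Problems

This section shows that both parts of Proposition 3.4 are best possible. Fix a rational $\beta>0$ with $\beta\ne1$. Every problem constructed below has only positive rewards if $\beta<1$, and only negative rewards if $\beta>1$.

### 4.1 Problem Formulation

A *program* has integer registers $e_1,\dots,e_d$ and a finite directed multigraph with a start vertex. Every vertex has an outgoing edge. Each edge $\gamma$, called an *operation*, carries simultaneous assignments

$$e_i\leftarrow\min_{(j,w)\in A_{\gamma,i}}(e_j+w),\qquad i=1,\dots,d.$$

Here each $A_{\gamma,i}$ is finite and nonempty, and the integers $w$ satisfy $|w|\le V$ for some $V\ge1$. A register not mentioned in the description of an operation keeps its value.

Along a path from the start vertex, with all registers initially zero, let $\mu_t$ be the smallest register after $t$ operations. Put

$$C_T=\min_{\text{paths}}\ \max_{1\le t\le T}(-\mu_t).$$

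Let $\tau(c)$ be the supremum of the lengths of paths that keep all registers nonnegative when they all start at $c\in\mathbb N$. Raising the initial values by $c$ raises all later values by $c$, so

$$\max(C_T,0)=\min\{c\in\mathbb N:\tau(c)\ge T\}.\tag{3}$$

To turn a program into a problem, choose an integer $L$ such that $\beta L$ is an integer and

$$\beta(L+V)<L-1.\tag{4}$$

This is the step that needs $\beta\ne1$. Any $L$ with the sign of $1-\beta$ and sufficiently large absolute value satisfies (4). Put $\rho=\lfloor\beta(L-1-V)\rfloor$, so that $\rho\le\beta L<L-1$. Take $|L|$ large enough that all rewards below have the sign of $L$.

The signals are the operations and one more signal $\bot$. The states and transitions are as follows.

- There is an initial *plan state* $[\gamma]$ for each operation $\gamma$ leaving the start vertex, and a noninitial one for each other operation. On signal $\gamma$, the state $[\gamma]$ moves with reward $\beta L$ to any $[\gamma']$ such that $\gamma'$ can follow $\gamma$. On any other signal it moves to the state *out* with reward $L-1$.
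- There is an initial *register state* for each register. On signal $\gamma$, state $j$ can move to state $i$ with reward $L-w$ whenever $(j,w)\in A_{\gamma,i}$. On every signal it can move to the state *trap* with reward $\rho$. This is its only move on $\bot$.
- On every signal, *out* loops with reward $L-1$ and *trap* loops with reward $\rho$.

The decision maker announces an operation by entering its plan state, and nature is expected to repeat it. If nature does not, the decision maker escapes to *out*. The benchmark can take this escape too, so the escape must pay less than $L$ per stage. By (4), it still pays enough to protect the decision maker.

**Lemma 4.1** (Embedding). *(i) For all $T\ge1$, $\ \beta C_T\le D_T(\beta)\le\beta\max(C_T,0)$.*

*(ii) If $\beta<1$, then $\beta_0>\beta$ if and only if some infinite path and some $\varepsilon>0$ satisfy $\mu_t\ge\varepsilon t$ for all $t$.*

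*Proof.* A policy that starts in a register state earns $\rho T$ on $\bot^T$, where $r^*\ge(L-1)T$. Its adjustable regret is at least $\beta VT\ge\beta C_T$. If $\beta<1$, its ratio is below $\beta$.

Every other policy amounts to an infinite path $\gamma_1\gamma_2\cdots$, which it announces for as long as nature repeats it. By induction on $t$, the best run on $\gamma_1\cdots\gamma_t$ ending in register state $i$ earns $Lt-e_i$, where $e_i$ is the register value after these operations. All transitions that do not end in a register state pay at most $L-1$. Hence

$$Lt-\mu_t\ \le\ r^*(\gamma_1\cdots\gamma_t)\ \le\ Lt-\nu_t,\qquad \nu_t=\min_{0\le t'\le t}(\mu_{t'}+t-t').\tag{5}$$

The policy earns $\beta Lt$ on this word, so the left inequality gives the lower bound in (i).

Now let $\omega$ have length $t+k$, where $t$ is the length of its longest common prefix with the path. No reward exceeds $L+V$, so

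$$r^\pi(\omega)=\beta Lt+(L-1)k,\qquad r^*(\omega)\le Lt-\nu_t+(L+V)k.\tag{6}$$

By (4), $\beta r^*(\omega)-r^\pi(\omega)\le-\beta\nu_t\le\beta\max_{0\le t'\le t}(-\mu_{t'})$. As $\mu_0=0$, this proves the upper bound in (i).

For (ii), a policy with ratio $\beta'>\beta$ must start in a plan state. Then (5) gives $\mu_t\ge(1-\beta/\beta')Lt$. Conversely, let $\mu_t\ge\varepsilon t$ with $0<\varepsilon\le1$. Then $\nu_t\ge\varepsilon t$, and (6) gives a ratio of at least

$$\min\Big(\frac{\beta L}{L-\varepsilon},\ \frac{L-1}{L+V}\Big)>\beta.\qquad\square$$

### 4.2 Analytic Solution

The program $P_k$ has one vertex, registers $x,a_1,\dots,a_k$, and operations

$$\gamma_j:\qquad x\leftarrow x+1,\qquad a_j\leftarrow a_j-1,\qquad a_i\leftarrow x+1\ \ (i<j),$$

for $j=1,\dots,k$.

**Theorem 4.2** (Closed Form). *For each $k\ge1$, the problem obtained from $P_k$ has $2k+3$ states, and for all $T\ge1$,*

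$$D_T(\beta)=\beta\cdot\min\{c\in\mathbb N:\ F_k(c)>c+T\}.$$

*Proof.* Start with $x=a_1=\dots=a_k=c$. The claim is that the largest value of $x$ reachable without a negative register is $F_k(c)-1$. For $k=0$ there are no operations, and the claim holds.

For $k\ge1$, the operation $\gamma_k$ can be used at most $c$ times. It divides the path into at most $c+1$ segments. A segment that starts with $x=b$ also starts with $a_1=\dots=a_{k-1}=b$. By induction it ends with $x\le F_{k-1}(b)-1$, and equality is attainable. The next segment then starts with $x\le F_{k-1}(b)$. Since $F_{k-1}$ is increasing and exceeds its argument, the largest final value is $F_{k-1}^{\,c+1}(c)-1$, as claimed.

Each operation raises $x$ by one, so

$$\tau(c)=F_k(c)-c-1.\tag{7}$$

Also $C_T\ge1$, because the first operation makes some $a_j$ equal to $-1$. Now apply (3) and Lemma 4.1. □

For $\beta=1/2$ one can take $L=4$, and all rewards lie in $\{1,\dots,5\}$. Seven states then give a guarantee of order $\log T$, and nine states give one of order $\log^*T$. By Theorem 3.2, no problem has a minimax regret of either order.

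### 4.3 Growth Rates

Other rates are obtained by simulating a deterministic counter machine $M$. Each instruction either increments a counter, or tests it and decrements it if it is nonzero. The control graph of $M$ has one edge for each increment and two for each test. Introduce *simulation registers* $m$ and $y$, and $u_i,v_i$ for each counter $i$. Every edge performs $y\leftarrow y-2$, together with the following.

- Increment of counter $i$: $\ u_i\leftarrow u_i+2,\ \ v_i\leftarrow v_i-2$.
- Nonzero branch for counter $i$: $\ u_i\leftarrow u_i-2,\ \ v_i\leftarrow v_i+2,\ \ m\leftarrow\min(m,u_i-2)$.
- Zero branch for counter $i$: $\ m\leftarrow\min(m,v_i)$.

A path may take either branch of a test. Call it *correct* if, with the counters starting at zero, it always takes the proper branch.

**Lemma 4.3** (Simulation). *Let all simulation registers start at a common value $b$, called the budget. After $j$ edges, the smallest of them is $y=b-2j$. If the path is correct then $m=b$, and otherwise $m\le b-2$.*

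*Proof.* Let $c_i$ be the number of increments minus the number of decrements of counter $i$. Then $u_i=b+2c_i$ and $v_i=b-2c_i$, with $|c_i|\le j$. The register $m$ is a minimum of $b$ and values taken by these registers. This proves the first assertion. Proper branches leave $m=b$. The first improper branch is either a decrement at $c_i=0$ or a zero branch at $c_i\ge1$. Both give $m\le b-2$, and $m$ never increases. □

For a nondecreasing unbounded function $g:\mathbb N\to\mathbb N$, define its inverse by $G(c)=\min\{T\ge1:g(T)>c\}$.

**Theorem 4.4** (Growth Rates). *Let $\beta>0$ be rational with $\beta\neq1$. Let $g$ be nondecreasing, unbounded and computable in linear space from its binary argument, with $g(T^2)=O(g(T))$. Some problem has $D_T(\beta)=\Theta(g(T))$ if and only if $G$ is bounded by a primitive recursive function.*

*Proof.* Suppose $D_T(\beta)$ is unbounded and at most $Kg(T)$ for all large $T$, with $K$ an integer. For such $T$, $D_T(\beta)>Kc$ implies $g(T)>c$. Proposition 3.4 then bounds $G$.

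Conversely, suppose that $G$ has a primitive recursive bound. Choose $k\ge1$ with $F_k(c)-c-1\ge G(c)$ for all large $c$.

A counter machine can compute $g(T)$ in time polynomial in $T$, by storing a tape of length $O(\log T)$ in its counters [FMR68]. Let $M$, given $i$ in its first counter, compute $g(1),g(2),\dots$ and halt when a value exceeds $i$. For some constant $A$, its running time $f(i)$ satisfies

$$G(i)\le f(i)\le(G(i)+i+2)^A.\tag{8}$$

Assume that $M$ never returns to its start vertex.

*The program.* Take the simulation of $M$, and add registers $z,z',\lambda,a_1,\dots,a_k$. The register $z$ never changes. At the start vertex add a *loading* loop, which acts as an increment of the first counter and also performs $z'\leftarrow z'-2$. Each edge so far, including this loop, also performs $\lambda\leftarrow\lambda+4$.

From every vertex add $k$ *closing* edges to the start vertex. With $b'=\min(m+1,\lambda)$, the $j$th closing edge

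- sets all simulation registers, and all $a_i$ with $i<j$, to $b'$;
- performs $a_j\leftarrow a_j-1$, $\ z'\leftarrow z$ and $\lambda\leftarrow z$.

The closing edges divide a path into rounds. Lemma 4.3 applies within each round, and $b'$ is the next budget. Let all registers start at $c$, and consider paths that keep them nonnegative.

*Upper bound on $\tau(c)$.* Because of $z'$, a round loads an input $i\le c/2$. A correct round therefore has at most $J=\max_{i\le c/2}(i+f(i))$ edges before it closes, and it gives $b'\le\lambda\le c+4J$. An incorrect round lowers the budget. So the budget and all the $a_i$ remain at most $B=c+4J$.

The vector $(a_k,\dots,a_1)$ decreases lexicographically at each closing. There are thus at most $(B+1)^k$ rounds, including an unfinished one. Because of $y$, each has at most $B+1$ operations. By (8), for some constant $A'$,

$$\tau(c)\le(B+1)^{k+1}\le(G(c)+c+2)^{A'}.\tag{9}$$

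*Lower bound on $\tau(c)$.* Let $c\ge2$ and $i=\lfloor c/2\rfloor$. Consider the correct path that loads $i$ and runs $M$ to its end. It has $J'=i+f(i)\ge G(i)$ edges.

In a round with budget $b\ge c$ and $\lfloor b/2\rfloor<J'$, follow the first $\lfloor b/2\rfloor$ edges of this path and then close. Just before closing, $m=b$ and $\lambda=c+4\lfloor b/2\rfloor\ge b+1$, so $b'=b+1$. The closing edges therefore act on the budget and the $a_j$ exactly as the operations of $P_k$ act on $x$ and the $a_j$.

Choose the closing edges along a longest nonnegative path of $P_k$. By (7), either $F_k(c)-c-1$ rounds are completed, or some round has $\lfloor b/2\rfloor\ge J'$ and can follow all $J'$ edges. Hence, for large $c$,

$$\tau(c)\ge G(\lfloor c/2\rfloor).\tag{10}$$

*Conclusion.* The constant register $z$ gives $C_T\ge0$, so $D_T(\beta)=\beta C_T$. Since $G(g(T))>T$, (3) and (10) give $C_T\le2g(T)$ for large $T$.

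The hypothesis $g(T^2)=O(g(T))$ implies $g(T)\le(\log T)^{O(1)}$. Apply (9) at $c=C_T$, where $\tau(c)\ge T$. For large $T$ it gives

$$G(C_T)>T':=\lceil T^{1/(2A')}\rceil,$$

that is, $g(T')\le C_T$. A bounded number of applications of the same hypothesis gives $g(T)=O(g(T'))$. Therefore $C_T=\Theta(g(T))$. □

For example, the rates $\log^3T$, $\sqrt{\log T}$, $\log\log T$ and $\log\log^*T$ all occur. The inverse Ackermann function does not, since the first paragraph of the proof uses no regularity assumption.

### 4.4 Competitive Ratio

**Theorem 4.5** (Complexity). *Fix a rational $\beta>0$ with $\beta\ne1$.*

*(i) Deciding $D(\beta)\le0$ is ACK-complete, even with rewards from a finite set that depends only on $\beta$. If $\beta<1$, the same holds for deciding $\beta_0\ge\beta$ in ratio problems.*

*(ii) Whether $D(\beta)<\infty$ is undecidable.*

*(iii) If $\beta<1$, whether $\beta_0=\beta$ is undecidable, even for ratio problems known to satisfy $\beta_0\ge\beta$.*

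*Parts (ii) and (iii) remain true for a fixed number of states and signals, with the rewards given in unary.*

*Proof.* Let $M$ be a two-counter machine started with zero counters. Let $R_M$ be its simulation, with one more edge from the halting vertex to the start vertex. This edge ends a round and sets every register to $m+1$. Suppose $R_M$ is entered with all registers equal to $b$. Lemma 4.3 has two consequences.

(H) If $M$ halts after $H$ steps, repeat its computation forever. Each round has $H+1$ operations. Once $j$ rounds are complete, all registers stay at least $b-2H+j$.

(N) If $M$ does not halt, the smallest register is unbounded below on every infinite path. Indeed, an endless round drives $y$ to $-\infty$, and every completed round is incorrect and lowers the budget.

By Lemmas 2.1 and 4.1 and König's lemma, for $c\in\mathbb N$ the inequality $D(\beta)\le\beta c$ holds exactly when some infinite path has $\mu_t\ge-c$ throughout.

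(i) Membership is Proposition 3.4. For hardness, take a language in ACK and an input word. A two-counter machine simulates a Turing machine with elementary overhead [Min67]. One can therefore compute, primitive recursively, a machine $M$ and a number $k$ with the following properties. If the word is accepted, $M$ halts after $H$ steps with $2H\le F_k(k)-1$. Otherwise $M$ never halts.

Build a program that begins with $k$ operations, each adding one to all registers. It then enters $P_k$. An exit edge copies $x$ into all registers and enters $R_M$. Here $V=2$.

If $M$ halts, the proof of Theorem 4.2 shows how to raise $x$ to $F_k(k)-1$ before leaving, and (H) gives an infinite nonnegative path. If $M$ does not halt, there is no such path: by (7) it would have to leave $P_k$, and then (N) applies. So $D(\beta)\le0$ exactly when the word is accepted. Lemma 2.1 gives the statement about $\beta_0$.

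(ii) Use $R_M$ alone. By (H) and (N), $D(\beta)$ is finite exactly when $M$ halts.

(iii) Use a program whose first operation adds one to all registers. It then reaches a vertex with a loop that increments only an extra register $x$. An exit edge copies $x$ into all registers and enters $R_M$.

Looping forever gives $\mu_t=1$ for all $t\ge1$, so $\beta_0\ge\beta$. If $M$ does not halt, every other infinite path makes a register negative, and Lemma 4.1(ii) gives $\beta_0=\beta$. If $M$ halts, leave the loop at $x=2H+1$. By (H), $\mu_t\ge1$ for all $t\ge1$, and $\mu_t$ grows linearly. Hence $\mu_t\ge\varepsilon t$ for some $\varepsilon>0$, and $\beta_0>\beta$.

Finally, there is a fixed two-counter machine whose halting from counter values $(N,0)$ is undecidable [Min67]. Let $M$ perform $N$ increments and then run that machine. Merge these increments into one operation, counted as $N$ edges in Lemma 4.3. The arguments for (ii) and (iii) still apply, and only the rewards now depend on $N$. □

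With a fixed number of states and unary rewards, Theorem 3.2 computes the minimax regret in polynomial time. On that class the two criteria are therefore separated by the distance between polynomial time and undecidability.

The construction also settles a lower bound for regret per stage, the criterion for average rewards considered in [FLW20].

**Corollary 4.6** (Regret per Stage). *For problems with rewards in $\{1,\dots,8\}$, it is ACK-hard to decide whether some policy satisfies $r^*(\omega)-r^\pi(\omega)\le3|\omega|$ for all $\omega$.*

*Proof.* Use the construction of Theorem 4.5(i) with $\beta=1/2$ and $L=6$, so that $\rho=1$. A policy that starts in a register state has regret at least $4$ on $\bot$. For any other policy, (5) shows that the bound requires $\mu_t\ge0$ for all $t$. If this holds, then $\nu_t\ge0$, and (6) bounds the regret by $6t+8k-3t-5k=3|\omega|$. □

## 5 Conclusion

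For deterministic policies in finite-state problems, ARC makes the competitive ratio computable in exponential time whenever the minimax regret is bounded. Without that assumption, the maximin and minimax regret criteria are exceptional points of the continuum. At every other positive rational parameter the threshold problem is Ackermann-complete, and unbounded guarantees can grow as slowly as the inverse of any of the functions $F_k$. In particular, the horizon at which backward induction first refutes a proposed competitive ratio has no primitive recursive bound in the size of the problem. Bisection on $D$ still approximates the ratio to any precision, but no algorithm can always tell whether a rational candidate is exact.

Two questions are not addressed here. The embedding relies on nature being able to repeat the decision maker's choice, so it says nothing about randomized policies, for which [Lan21] proves convexity. Theorem 4.4 covers only polylogarithmic and slower rates, and it would be of interest to classify the rates between these and linear growth.
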